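# Optimal Adversarial Training Gives Exactly Sparse Explanations at Unlimited Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained against an $\ell_\infty$ adversary have sparse feature attributions. Chalasani et al. (2020) observed this in deep networks and explained it for one SGD step of a linear model. We show that sparseness is forced by the training objective, with no restriction on the model. The quantity we explain is the robust margin, whose gradient is the saliency map at the adversarial example.

Our first contribution concerns minimizers of the adversarial risk over *all* measurable models. For strongly log-concave inputs of scale $\sigma$ and arbitrary labels, their gradients have $O(\sigma^2/\varepsilon^2)$ nonzero entries per unit of margin, in every dimension. This follows from an exponential moment inequality with a sharp exponent, which also covers mixtures and multi-class margin losses. Our second contribution is a version for any network, with error controlled by its excess risk. Third, for independent features and noisy labels, all but $\delta$ of the expected $\ell_1$ mass of the Shapley values lies on a set of features whose size does not depend on the dimension.

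## 1 Introduction

Two properties of a classifier have been linked repeatedly in experiments.

**Robustness:** Adversarial training (Madry et al., 2018) minimizes the expected worst-case loss over a cube of radius $\varepsilon$ around each input.

**Conciseness:** An attribution vector is easy to read when a few features carry its mass. Chalasani et al. (2020) found that adversarial training increases the Gini index of Integrated Gradients (IG) and DeepSHAP attributions in deep networks, much more than an $\ell_1$ penalty on the weights does.

Their theory treats a linear model, a conditionally independent block of features, and one expected SGD update. They name two harder goals: general networks, and the minimizer of the adversarial risk. Later work for nonlinear models derives an $\ell_1$ penalty on input gradients as an approximation or a limit (Gong et al., 2024; Lunk et al., 2026), but does not bound the number of features used. We therefore ask:

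> If a model may be any function at all, how many features can it use at a typical input once it minimizes the adversarial risk?

Our contributions are the following.

*Exact Sparseness at the Optimum:* Take, for instance, Gaussian inputs with covariance at most $\sigma^2I$, arbitrary binary labels, and the logistic loss. Let $m$ be the robust margin of any optimal model. Theorem 1 gives, with probability at least $1-\delta$,
$$\#\{i:\partial_i m\ne0\}\ \le\ \frac{2\sigma^2}{\varepsilon^2}\Big[\log(1+e^{m})+\log\frac2\delta\Big]. \tag{1}$$
The bound involves no dimension, width, depth or weight norm. The labels may depend on every feature, and the features used may change with the input.

*Near-Optimal Networks:* The data determine a short list of features for each example. Every network with small excess risk is nearly insensitive to joint changes of all the other features (Theorem 2).

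*Concise Shapley Values:* For independent features and noisy labels, the Gini index of the Shapley values of $m$ tends to one with the dimension, unless the values themselves vanish (Theorem 3).

The mechanism is as follows. An optimal adversary pairs each example with a *rival* of another class within $\ell_\infty$ distance $2\varepsilon$. A feature can matter only if the two differ in it by exactly $2\varepsilon$. We show that the pairing can be rearranged, keeping it optimal, so that rivals are at *Euclidean* distance $O(\sigma)$. They can then differ by $2\varepsilon$ in only $O(\sigma^2/\varepsilon^2)$ features.

## 2 Setup and Assumptions

Examples are pairs $(x,y)\in\mathbb R^d\times[K]$. For $K=2$ we use labels $\pm1$. We write $|\cdot|$ for the Euclidean norm, $Q(x,r)$ for the closed $\ell_\infty$ ball, and $\Phi$ for the standard normal distribution function.

A network with logits $f_1,\dots,f_K$ has margin $M(x,y)=f_y(x)-\max_{b\ne y}f_b(x)$. In the binary case, $M(x,y)=yf(x)$. We call any Borel $M:\mathbb R^d\times[K]\to[-\infty,\infty]$ a *model* if $M(x,a)\le-M(x,b)$ whenever $a\ne b$. Its *robust margin* and *adversarial risk* are
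$$m(x,y)=\inf_{z\in Q(x,\varepsilon)}M(z,y),\qquad R(M)=\mathbb E\,g(-m(x,y)).$$

**Assumption LOSS-LIP.** The function $g$ is convex, continuously differentiable and non-constant, with $g(-\infty)=0$ and $g'\le1$.

The logistic and softplus hinge losses qualify. Let $R^*=\inf_M R(M)$, and call $M$ *optimal* if $R(M)=R^*$. Optimal models exist, and $R^*$ is also the infimum over Borel logit functions (Section A).

The *weight* of an example is $w=g'(-m)\in[0,1]$, the factor with which it enters an SGD step. For the logistic loss, $w=1/(1+e^m)$.

A probability measure is *$\kappa$-log-concave* if it has a density $e^{-V}$ with $V(u)-\kappa|u|^2/2$ convex. The value $V=+\infty$ is allowed.

**Assumption FEAT-MONO.** Each example comes from a latent pair $(j,u)\in\Omega=[N]\times\mathbb R^d$ with law $P$, through
$$y=y_j,\qquad x_i=T_{j,i}(u_i).$$
The maps $T_{j,i}:\mathbb R\to\mathbb R$ are continuous and non-decreasing. There are a constant $B$ and a $1$-log-concave $\gamma$ with $P(\{j\}\times\cdot)\le B\gamma$ for every $j$.

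**Definition PRICE.** For $0\le r<\varepsilon$, let
$$\lambda_i(r)=\tfrac12\inf\big\{|s-t|:\ 2(\varepsilon-r)\le|T_{j,i}(s)-T_{l,i}(t)|\le2\varepsilon\text{ for some }j,l\text{ with }y_j\ne y_l\big\}.$$
The *price* of feature $i$ is $\lambda_i=\lambda_i(0)$. We use $\inf\emptyset=\infty$ and $0\cdot\infty=0$.

Three families illustrate the assumption.

* **(A) Arbitrary labels.** Let $x_i=T_i(u_i)$, with $u\sim\gamma$ and $T_i$ non-decreasing and $\sigma$-Lipschitz. The law of $y$ given $x$ is unrestricted. Then $N=K$, $B=1$ and $\lambda_i(r)\ge(\varepsilon-r)/\sigma$. This includes Gaussians with covariance $0\prec\Sigma\preceq\sigma^2I$, their clipped versions, and the uniform law on $[0,1]^d$ with $\sigma^2=1/(2\pi)$.
* **(B) Signal plus correlated noise.** Let $x=ya+\sigma u$, with $y=\pm1$ uniform and $u\sim\gamma$ independent of $y$. Then $N=2$, $B=1/2$ and $\lambda_i=\big|\varepsilon-|a_i|\big|/\sigma$. Here $|a_i|$ is the feature strength of Chalasani et al.
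* **(C) Conditionally independent features.** Any class-dependent marginals with continuous quantile functions are covered. Take $\gamma$ standard Gaussian and compose each quantile function with $\Phi$.

## 3 Analysis of the Optimum of Adversarial Training

Call feature $i$ *active* at $(x,y)$ if $m(x+te_i,y)>m(x,y)$ for some arbitrarily small values of $|t|$. Let $\mathrm{Act}(x,y)$ be the set of active features. This definition needs no differentiability, and every feature with $\partial_im\ne0$ is active.

For a linear model, the active set is the support of the weight vector. In general, suppose the infimum defining $m(x,y)$ is attained at $x^*$. Then $M(x^*+\xi,y)-m(x+\xi,y)$ is non-negative and vanishes at $\xi=0$. Hence $\nabla m(x,y)=\nabla M(x^*,y)$ whenever both gradients exist, and the saliency map at the adversarial example is supported in $\mathrm{Act}(x,y)$.

**Theorem 1 (Exact Sparseness of Optimal Models).** *Under LOSS-LIP and FEAT-MONO, every optimal model satisfies*
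$$\mathbb E\Big[\,w(x,y)\,\exp\Big(\frac12\sum_{i\in\mathrm{Act}(x,y)}\lambda_i^2\Big)\Big]\ \le\ N(N-1)B. \tag{2}$$

The proof gives a measurable majorant of the integrand, so (2) holds as an outer expectation if necessary. The proofs of all three theorems are in the Supplement. We note some implications here.

**Few features are active, whatever the labels.** In family (A), the exponent is at least $\varepsilon^2|\mathrm{Act}|/(2\sigma^2)$. For the logistic loss, Markov's inequality gives (1). With $K$ classes, $\log(2/\delta)$ becomes $\log(K(K-1)/\delta)$.

**Few weak features survive correlation.** In family (B), a weak feature can be useful because it cancels noise in a strong one. However, each feature with $|a_i|\le\varepsilon/2$ has price at least $\varepsilon/(2\sigma)$. For the logistic loss, with probability at least $1-\delta$, at most $(8\sigma^2/\varepsilon^2)\log((1+e^m)/\delta)$ of them are active.

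**Label noise removes the dependence on the margin.** The following assumption can be enforced by flipping each training label with probability $\rho\in(0,1/2)$.

**Assumption LABEL-NOISE.** The labels are binary, the loss is logistic, and $\rho\le\Pr(y=1\mid x)\le1-\rho$.

An optimal model then has $w\ge\rho$ almost surely (Section A). In family (A), it follows that for each fixed label $y$,
$$\Pr_x\big(|\mathrm{Act}(x,y)|\ge k\big)\le2\rho^{-2}e^{-k\varepsilon^2/(2\sigma^2)}. \tag{3}$$

**IG along paths inside the data distribution is sparse.** In the setting of (3), compute IG of $m(\cdot,y)$ by an $n$-point quadrature along a path whose points each have the law of $x$. For centered Gaussian inputs, $x\sin\theta+\tilde x\cos\theta$ is such a path from an independent baseline $\tilde x$. By a union bound, the result has at most $(2n\sigma^2/\varepsilon^2)\log(2n/(\rho^2\delta))$ nonzero entries with probability at least $1-\delta$.

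## 4 Near-Optimal Networks Share a Concise Explanation

A trained network is not exactly optimal, and an arbitrarily small change can destroy exact zeros. The next result applies at every level of excess risk.

**Theorem 2 (Sparseness from Small Excess Risk).** *Assume LOSS-LIP and FEAT-MONO, and let $w^*$ be the weight of an optimal model. There is a measure $\pi$ on pairs of examples $((x,y),(x',y'))$ with $\|x-x'\|_\infty\le2\varepsilon$, whose marginals are the data law weighted by $w^*$, with the following properties. For $0\le r<\varepsilon$, put*
$$z=\tfrac12(x+x'),\qquad S_r=\{i:|x_i-x_i'|\ge2(\varepsilon-r)\}.$$

1. *The set $S_r$ is small:*
$$\int\exp\Big(\frac12\sum_{i\in S_r}\lambda_i(r)^2\Big)d\pi\le N(N-1)B.$$
2. *Every model $M$ of finite risk, with robust margin $m$, satisfies*
$$\int\ \sup_{\|\xi\|_\infty\le r,\ \xi_{S_r}=0}\big|M(z+\xi,y)-m(x,y)\big|\ d\pi\ \le\ 2\,\big(R(M)-R^*\big).$$

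In family (A) with $r=\varepsilon/2$, the size of $S_r$ has an exponential tail on the scale $8\sigma^2/\varepsilon^2$. The point $z$ is a nearly worst-case attack on every near-optimal network. Once the features in $S_r$ are fixed there, all the others can move by $\varepsilon/2$ at once with little effect. Neither $z$ nor $S_r$ depends on the network.

The theorem also turns stability of explanations into conciseness. Let $\Delta=R(M)-R^*$, and suppose $\nabla M(\cdot,y)$ is $\beta$-Lipschitz from $\ell_\infty$ to $\ell_1$. For $0<s\le r$, take $\xi=s\,\mathrm{sign}\nabla M(z,y)$ outside $S_r$ and zero on $S_r$. Then
$$M(z+\xi,y)-M(z-\xi,y)\ge2s\sum_{i\notin S_r}|\partial_iM(z,y)|-\beta s^2.$$
Also $M(z-\xi,y)\ge m(x,y)$, because $z-\xi\in Q(x,\varepsilon)$. Integrating and optimizing over $s$ gives
$$\int\sum_{i\notin S_r}|\partial_iM(z,y)|\,d\pi\le\sqrt{2\beta\Delta}\qquad\text{whenever }\Delta\le\beta r^2/2.$$

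## 5 Feature Attribution using Shapley Values

For a bounded function $\varphi$, let $v_x(S)=\mathbb E_{\tilde x}\varphi(x_S,\tilde x_{S^c})$, where $\tilde x$ is an independent input. The Shapley value $\mathrm{SH}^\varphi_i(x)$ is the average of $v_x(S\cup\{i\})-v_x(S)$, where $S$ is the set of predecessors of $i$ in a uniformly random order. DeepSHAP approximates this quantity (Lundberg and Lee, 2017).

Shapley values average over many inputs, and an average of sparse vectors can be dense. Theorem 1 alone therefore does not make them concise.

**Assumption FEAT-INDEP.** The features are independent. Each has a log-concave density and is a non-decreasing $\sigma$-Lipschitz function of a standard Gaussian variable.

Gaussian and uniform features are examples.

**Theorem 3 (Concise Shapley Values).** *Assume FEAT-INDEP and LABEL-NOISE. There is a constant $C$, depending only on $\rho$ and $\sigma/\varepsilon$, such that the following holds for every optimal model and every $\delta\in(0,1/2)$. There is a set $J\subset[d]$ with $|J|\le\exp(C\delta^{-2}\log^3(1/\delta))$ such that, for either label $y$ and $\varphi=m(\cdot,y)$,*
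$$\mathbb E_x\sum_{i\notin J}|\mathrm{SH}^\varphi_i(x)|\le\delta,\qquad \mathbb E_x\|\mathrm{SH}^\varphi(x)\|_1\le C.$$

The Gini index of a vector $v\ne0$, with absolute entries $v_{(1)}\le\dots\le v_{(d)}$, is
$$G(v)=1-2\sum_j\frac{v_{(j)}}{\|v\|_1}\,\frac{d-j+1/2}{d}.$$
Separating the $|J|$ largest entries gives
$$\|v\|_1(1-G(v))\le2\sum_{i\notin J}|v_i|+\frac{2|J|}d\|v\|_1.$$
For large $d$, choose $\delta$ so that $|J|\le\sqrt d$. Uniformly over the labels and the optimal model,
$$\mathbb E_x\Big[\|\mathrm{SH}^\varphi\|_1\big(1-G(\mathrm{SH}^\varphi)\big)\Big]=O\Big(\frac{(\log\log d)^{3/2}}{\sqrt{\log d}}\Big).$$
Since $\|\mathrm{SH}^\varphi(x)\|_1\ge|\varphi(x)-\mathbb E\varphi|$, the Gini index tends to one in probability on the inputs whose robust margin is bounded away from its mean.

## 6 Examples

We use the logistic loss and one observation. Shift the two classes by $\mp\xi$, where $\xi$ is an allowed perturbation, and let $f$ be the Bayes logit of the shifted problem. The risk of $f$ on that problem is a lower bound on $R^*$. If the shift is a worst-case attack on $f$, then $f$ is optimal.

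**The exponent in (2) is sharp, and the weight is needed.** In family (B), take $\gamma$ standard Gaussian, $a_i=\varepsilon+\sigma\lambda$ for $i\le k$ with $\lambda>0$, and $a_i=0$ otherwise. Let $\xi=\varepsilon(e_1+\dots+e_k)$. The observation shows that $f=(2\lambda/\sigma)\sum_{i\le k}x_i$ is optimal. Its $k$ features are always active, and each has price $\lambda$. If $p_\pm$ are the shifted class densities, then
$$\mathbb Ew=\int\frac{p_+p_-}{p_++p_-}\ge\frac12\int\min(p_+,p_-)=\Phi(-\lambda\sqrt k).$$
As $k\to\infty$, (2) fails if $\frac12$ is replaced by any larger constant, or if $w$ is omitted.

**The order $\sigma^2/\varepsilon^2$ is attained in family (A).** Let $x\sim N(0,\sigma^2I)$ and $s=\sum_{i\le k}x_i/(\sigma\sqrt k)$. Let $\Pr(y=1\mid x)=\eta(s)=1/(1+e^{-2s})$. With the same $\xi$ and $r=\varepsilon\sqrt k/\sigma$, the shifted Bayes logit is
$$f=\log\frac{\eta(s+r)}{1-\eta(s-r)}-2rs.$$
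Since $\eta'\le1/2$, its derivative in $s$ is at least $2-4r$. For $k<\sigma^2/(4\varepsilon^2)$ it is therefore optimal, with $k$ active features everywhere.

**The $\ell_\infty$ adversary is essential.** Take $k=d$ in the last distribution. Natural training gives $f=2s$. Training against a Euclidean adversary of radius $\varepsilon<\sigma/2$ has the displayed $f$ as an optimum, with $r=\varepsilon/\sigma$. In both cases the $d$ partial derivatives are equal and nonzero.

**The unperturbed margin cannot replace the robust margin.** Let two equally likely classes be uniform on $[\varepsilon,2\varepsilon]\times[0,1]^{d-1}$ for $y=1$ and $[-\varepsilon,0]\times[0,1]^{d-1}$ for $y=-1$. Shifting by $\mp\varepsilon e_1$ makes them identical, so $R^*=\log2$. Take any $f$ that vanishes for $0\le x_1\le\varepsilon$, is non-negative to the right of this slab, and is non-positive to its left. It has $m=0$ and is optimal. Optimality thus constrains only the sign of $f$ at unperturbed inputs.

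## 7 Related Work

**Sparseness from adversarial training.** The question comes from Chalasani et al. (2020). Ribeiro et al. (2022) and Xie and Huo (2024) study sparse solutions in linear and generalized linear models. Gong et al. (2024) obtain gradient penalties by linearizing the loss.

The closest nonlinear result is that of Lunk et al. (2026). For two-layer networks, a total-variation form of adversarial training, and $\varepsilon\to0$, they prove subsequential convergence to a Bayes classifier that minimizes an average gradient $\ell_1$ norm plus a Barron seminorm. They treat finite samples, which we do not. We treat the original objective at fixed $\varepsilon$ and bound the support itself. We know of no earlier such bound for unrestricted models.

**Optimal robust predictors.** The link to optimal transport is due to Bhagoji et al. (2019) and Pydi and Jog (2020). Frank and Niles-Weed (2022) prove existence and complementary slackness for binary surrogate risks. Our Lemma 4 is a form of that slackness, with a direct proof. Li and Telgarsky (2023) show that idealized adversarial training of shallow networks on bounded domains drives the excess risk to zero, which is the regime of Theorem 2.

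**Tools.** The determinant calculation in Lemma 5 is McCann's (1997). Cordero-Erausquin et al. (2004) use it for general convex costs. We apply it to costs that enforce coordinatewise constraints, so that it preserves the optimality of an attack. Ferreira Pinto (2024) studies transport under a coordinatewise order constraint by different methods. Lemma 7 is a known Gaussian form of Friedgut's (1998) junta theorem; see Austin (2016) and Bouyrie (2017).

## 8 Conclusion

Optimal $\ell_\infty$ adversarial training limits the number of features used at an input, even when capacity is unlimited. The argument never refers to weights, which is consistent with the finding that weight sparseness does not account for attribution sparseness in deep networks.

The bounds are informative when $d$ is large compared with $\sigma^2/\varepsilon^2$, and Theorem 3 needs much larger $d$. Two cases remain open. Softmax cross-entropy with three or more classes creates constraints that are not pairwise. Straight-line IG from a fixed baseline evaluates gradients outside the data distribution, where our bounds do not apply.

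## References

* T. Austin. On the failure of concentration for the $\ell^\infty$-ball. *Israel J. Math.*, 2016.
* A. Bhagoji, D. Cullina, P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.
* R. Bouyrie. An unified approach to the Junta theorem for discrete and continuous models. Preprint, 2017.
* P. Chalasani, J. Chen, A. Roy Chowdhury, S. Jha, X. Wu. Concise explanations of neural networks using adversarial training. *ICML*, 2020.
* D. Cordero-Erausquin, W. Gangbo, C. Houdré. Inequalities for generalized entropy and optimal transportation. *Contemp. Math.*, 2004.
* H. Federer. *Geometric Measure Theory*. Springer, 1969.
* R. Ferreira Pinto Jr. Directed isoperimetry and monotonicity testing: a dynamical approach. arXiv:2404.17882, 2024.
* N. Frank, J. Niles-Weed. Existence and minimax theorems for adversarial surrogate risks in binary classification. arXiv:2206.09098, 2022.
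* E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.
* S. Gong, Q. Dou, F. Farnia. Structured gradient-based interpretations via norm-regularized adversarial training. arXiv:2404.04647, 2024.
* M. Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bull. Sci. Math.*, 1994.
* J. Li, M. Telgarsky. On achieving optimal adversarial test error. *ICLR*, 2023.
* S. Lundberg, S.-I. Lee. A unified approach to interpreting model predictions. *NeurIPS*, 2017.
* Y. Lunk, A. Krasnopolsky, D. Garreau, L. Bungert. Explaining the saliency map sparsity of adversarially-trained neural networks. arXiv:2610.10666, 2026.
* A. Madry, A. Makelov, L. Schmidt, D. Tsipras, A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
* R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.
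* M. Pydi, V. Jog. Adversarial risk via optimal transport and optimal couplings. *ICML*, 2020.
* A. Ribeiro, D. Zachariah, T. Schön. Surprises in adversarially-trained linear regression. arXiv:2205.12695, 2022.
* V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.
* C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
* Y. Xie, X. Huo. Asymptotic behavior of adversarial training estimator under $\ell_\infty$-perturbation. arXiv:2401.15262, 2024.

---

# Supplement

## A Discussion of the Setup

Infima and suprema of Borel functions over cubes are universally measurable, and we integrate them against completed measures.

If $y\ne y'$ and $z\in Q(x,\varepsilon)\cap Q(x',\varepsilon)$, then
$$m(x,y)\le M(z,y)\le-M(z,y')\le-m(x',y'). \tag{4}$$
In particular, $m(x,y)\le-m(x',y')$ whenever $y\ne y'$ and $\|x-x'\|_\infty\le2\varepsilon$.

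**Models and logits.** Clipping $M$ to $[-n,n]$ gives a model whose robust margin is the clipped $m$. If $R(M)<\infty$, its risk tends to $R(M)$ by dominated convergence. At each input, at most one class has positive margin. It follows that the logits $f_a=\min(M(\cdot,a)_+,n)$ have margin at least the clipped $M$. Thus $R^*$ is the infimum over Borel logits.

**Existence.** Take bounded models $M_n$ with $R(M_n)\to R^*$. Komlós's theorem says that an $L^1$-bounded sequence has a subsequence whose Cesàro means converge almost surely. Apply it to $g(-m_n)$. By Fatou's lemma, the limit $\ell$ has $\mathbb E\ell\le R^*$. Along that subsequence, $M=\liminf_n\frac1n\sum_{k\le n}M_k$ is a model, and $m\ge\liminf_n\frac1n\sum_{k\le n}m_k$. Convexity and monotonicity give $g(-m)\le\ell$, so $M$ is optimal.

**Bounded margins under LABEL-NOISE.** Put $L=\log((1-\rho)/\rho)$, $m_y=m(\cdot,y)$ and $\eta_y=\Pr(y\mid x)$. The conditional risk at $x$ is $\eta_+g(-m_+)+\eta_-g(-m_-)$, and $m_+\le-m_-$ by (4).

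The function $t\mapsto\eta_+g(-t)+\eta_-g(t)$ is strictly increasing for $t\ge L$. Hence clipping to $[-L,L]$ strictly lowers the conditional risk if $m_+>L$, and likewise if $m_->L$. If both margins are at most $L$, clipping can only raise them, and it strictly lowers the risk if one is below $-L$. An optimal model therefore has $|m_\pm|\le L$ almost surely, so $w\ge\rho$.

## B Pairing Examples with Rivals

For $\omega,\omega'\in\Omega$, write $(x,y)$ and $(x',y')$ for the corresponding examples, and $m(\omega)=m(x,y)$. Define the closed symmetric relation
$$\mathcal E=\{(\omega,\omega'):y\ne y',\ \|x-x'\|_\infty\le2\varepsilon\}.$$

**Lemma 4 (Rivals).** *Let $M$ be optimal and $\nu=wP$. There is a coupling of $\nu$ with itself concentrated on $\mathcal E$. Under every such coupling, $m(\omega)=-m(\omega')\in\mathbb R$ almost everywhere.*

*Proof.* Let $A\subset\Omega$ be compact, and let $\Gamma(A)$ be its set of $\mathcal E$-neighbors. For each label $a$, let $C_a$ be the union of the cubes $Q(x,\varepsilon)$ over the points of $A$ with label $a$. This set is compact. Put
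$$\zeta(z,a)=1_{C_a}(z)-\max_{b\ne a}1_{C_b}(z).$$
Then $\zeta(z,a)+\zeta(z,b)\le0$ for $a\ne b$, so $M+s\zeta$ is a model for $s>0$.

The cube of a point of $A$ lies in $C_y$. The cube of a point outside $\Gamma(A)$ misses every $C_b$ with $b\ne y$. The robust margin of $M+s\zeta$ is therefore at least $m+s(1_A-1_{\Gamma(A)})$. Use optimality, divide by $s$, and let $s\downarrow0$. Since $0\le g'\le1$, dominated convergence gives
$$\nu(A)\le\nu(\Gamma(A)).$$
By $\sigma$-compactness this extends to open and closed $A$. Strassen's theorem (1965, Theorem 11) states that this condition is sufficient for a coupling concentrated on the closed relation $\mathcal E$.

For $|s|<1$, the map $t\mapsto t+s\tanh t$ is odd, increasing and continuous on $[-\infty,\infty]$. So $M+s\tanh M$ is a model with robust margin $m+s\tanh m$. Differentiating its risk at $s=0$ gives $\int\tanh m\,d\nu=0$.

Under any coupling on $\mathcal E$, the function $\tanh m(\omega)+\tanh m(\omega')$ thus has integral zero. It is non-positive by (4), so it vanishes almost everywhere. Finally, $m$ is finite $\nu$-almost everywhere: finite risk excludes $m=-\infty$, and $w=0$ where $m=+\infty$. ∎

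## C Rivals Can Be Chosen Close in Euclidean Distance

**Lemma 5 (Short Couplings under Coordinatewise Constraints).** *Let $\gamma$ be $\kappa$-log-concave, with $\kappa\ge0$. Let $T_i,T_i'$ be continuous and non-decreasing, and put*
$$\Lambda=\{(u,v):|T_i(u_i)-T'_i(v_i)|\le2\varepsilon\text{ for all }i\}.$$
*Suppose measures $\alpha,\alpha'\le\gamma$ have a coupling $\pi_0$ concentrated on $\Lambda$. Then they have a coupling $\pi$ concentrated on $\Lambda$ such that, for all $t\in(0,1)$ and all Borel $h\ge0$,*
$$\int h\big((1-t)u+tv\big)\,e^{\kappa t(1-t)|u-v|^2/2}\,d\pi\le\int h\,d\gamma. \tag{5}$$

*Proof.* It suffices to test (5) on bounded continuous $h\ge0$. The integrand is then continuous and non-negative, so (5) passes to weak limits.

*Reduction to compact supports.* Restrict $\pi_0$ to increasing balls. The marginals increase to $\alpha$ and $\alpha'$. Any couplings of these marginals form a tight family, and their limit points couple $\alpha$ with $\alpha'$. Since $\Lambda$ is closed, we may assume compact supports.

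*A penalized cost.* Let $T_{i,n},T'_{i,n}$ be smooth non-decreasing functions converging locally uniformly to $T_i,T_i'$. Put $\psi(s)=(|s|-2\varepsilon)_+^4$ and
$$c_n(u,v)=\sum_i\psi\big(T_{i,n}(u_i)-T'_{i,n}(v_i)\big)+\frac1n|u-v|^2.$$
Because $\psi$ is convex and the maps are non-decreasing, the mixed Hessian $\nabla^2_{uv}c_n$ is diagonal with diagonal entries at most $-2/n$.

Let $\pi_n$ be a $c_n$-optimal coupling of $\alpha$ and $\alpha'$. Then $\int c_n\,d\pi_n\le\int c_n\,d\pi_0\to0$. The costs converge uniformly on the supports, so every limit point of $(\pi_n)$ is concentrated on $\Lambda$. It remains to prove (5) for $\pi=\pi_n$. Write $c=c_n$.

*The transport map.* By Kantorovich duality (Villani, 2009, Theorem 5.10), there is a continuous $\chi$ such that the minimum in
$$\phi(u)=\min_{v\in\operatorname{supp}\alpha'}[c(u,v)-\chi(v)]$$
is attained at $v$ whenever $(u,v)\in\operatorname{supp}\pi$. The function $\phi$ is locally semiconcave. By Alexandrov's theorem (ibid., Theorem 14.25), at almost every point it has a second-order expansion with a symmetric Hessian, and its supergradients have the corresponding first-order expansion.

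Let $U\subset\operatorname{supp}\alpha$ be a Borel set of such points with full $\alpha$-measure, all of which are density points of $U$. For $u\in U$ and $(u,v)\in\operatorname{supp}\pi$, the function $c(\cdot,v)-\phi$ is minimal at $u$. Hence
$$\nabla_uc(u,v)=\nabla\phi(u),\qquad\nabla^2_{uu}c(u,v)-\nabla^2\phi(u)\succeq0.$$
Each map $v_i\mapsto\partial_{u_i}c$ has slope at most $-2/n$. The first equation therefore determines $v=\tau(u)$ as a $C^1$ function of $(u,\nabla\phi(u))$. Thus $\pi=(\mathrm{id},\tau)_\#\alpha$, and $\tau$ is differentiable relative to $U$, with
$$D\tau=(-\nabla^2_{uv}c)^{-1}\,(\nabla^2_{uu}c-\nabla^2\phi).$$
This is a positive diagonal matrix times a positive semidefinite one, so its eigenvalues are real and non-negative. Put $\tau_t=(1-t)\mathrm{id}+t\tau$. The weighted AM–GM inequality, applied to each eigenvalue, gives
$$\det D\tau_t\ge(\det D\tau)^t. \tag{6}$$

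*Injectivity of $\tau_t$.* Suppose $\tau_t(u)=\tau_t(\bar u)$ with $u\ne\bar u$ in $U$. Put $v=\tau(u)$ and $\bar v=\tau(\bar u)$. Then $v-\bar v$ is a negative multiple of $u-\bar u$, so
$$c(u,v)+c(\bar u,\bar v)-c(u,\bar v)-c(\bar u,v)=\sum_i\int_{\bar u_i}^{u_i}\!\!\int_{\bar v_i}^{v_i}\partial_{u_i}\partial_{v_i}c\ >0.$$
But $v$ and $\bar v$ attain the minima defining $\phi(u)$ and $\phi(\bar u)$, which makes the left side non-positive. Hence $\tau_t$ is injective on $U$.

*Change of variables.* The area formula applies to approximately differentiable maps (Federer, 1969, 3.1.8 and 3.2.5). Choose densities $p,p'\le e^{-V}$ of $\alpha,\alpha'$. For Borel $A\subset U$,
$$\alpha(A)\le\alpha'(\tau(A))\le\int_Ap'(\tau(u))\det D\tau(u)\,du.$$
So $p\le e^{-V\circ\tau}\det D\tau$ almost everywhere on $U$. Combining this with $p\le e^{-V}$, (6) and the convexity assumption gives
$$p=p^{1-t}p^t\le e^{-(1-t)V-tV\circ\tau}(\det D\tau)^t\le e^{-V\circ\tau_t}\,e^{-\kappa t(1-t)|u-\tau|^2/2}\det D\tau_t.$$
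The left side of (5) is therefore at most $\int_U(he^{-V})\circ\tau_t\,\det D\tau_t$. By injectivity and the area formula, this is at most $\int h\,d\gamma$. ∎

**Proposition 6.** *Assume LOSS-LIP, and assume FEAT-MONO with a $\kappa$-log-concave $\gamma$, where $\kappa\ge0$. The coupling $\pi$ in Lemma 4 can be chosen so that, for all $t\in(0,1)$ and $h\ge0$,*
$$\int h\big((1-t)u+tu'\big)\,e^{\kappa t(1-t)|u-u'|^2/2}\,d\pi\le N(N-1)B\int h\,d\gamma.$$

*Proof.* Split a coupling from Lemma 4 according to the component indices $(j,l)$ of $(\omega,\omega')$. At most $N(N-1)$ blocks are nonzero. Since $w\le1$, both marginals of each block are at most $B\gamma$. Apply Lemma 5 to each block divided by $B$, multiply back by $B$, and sum. The result still couples $\nu$ with itself on $\mathcal E$. ∎

For $\kappa=1$, $t=1/2$ and $h=1$, this reads
$$\int e^{|u-u'|^2/8}\,d\pi\le N(N-1)B. \tag{7}$$

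## D Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Take $\pi$ from Proposition 6, and consider a pair in $\mathcal E$ with $m(x,y)=-m(x',y')$. If $|x_i-x_i'|<2\varepsilon$, then $x+te_i\in Q(x',2\varepsilon)$ for small $|t|$. By (4),
$$m(x+te_i,y)\le-m(x',y')=m(x,y),$$
so $i$ is not active.

Every active feature therefore has $|x_i-x_i'|=2\varepsilon$, and hence $|u_i-u_i'|\ge2\lambda_i$. Thus, for $\pi$-almost every pair,
$$\frac12\sum_{i\in\mathrm{Act}(x,y)}\lambda_i^2\le\frac18|u-u'|^2.$$
Disintegrate $\pi$ over its first marginal $wP$. The exponential in (2) is at most the conditional mean of $e^{|u-u'|^2/8}$ given $\omega$. Now apply (7). ∎

*Proof of Theorem 2.* Take $\pi$ from Proposition 6 for the given optimal model, whose robust margin we denote by $m^*$. Each $i\in S_r$ has $|u_i-u_i'|\ge2\lambda_i(r)$, so (7) gives part 1.

Every point $z+\xi$ in part 2 lies in $Q(x,\varepsilon)\cap Q(x',\varepsilon)$. By (4),
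$$0\le M(z+\xi,y)-m(\omega)\le-m(\omega)-m(\omega').$$
These quantities are finite $\pi$-almost everywhere, by (4) and $R(M)<\infty$. Put $D=m^*-m$. By Lemma 4, the right side equals $D(\omega)+D(\omega')$.

Where $w^*>0$, convexity gives $w^*D\le g(-m)-g(-m^*)$. Where $w^*=0$, the value $g(-m^*)$ is minimal, so that difference is non-negative. Therefore
$$\int\big(D(\omega)+D(\omega')\big)d\pi=2\int D\,w^*dP\le2\big(R(M)-R^*\big).\qquad∎$$

## E Proof of Theorem 3

Write $\mathbb E_J$ for conditional expectation given the coordinates in $J$. We include a proof of the junta lemma in the form we need.

**Lemma 7.** *Let $H:\mathbb R^d\to[-L,L]$ be Lipschitz, with $\sum_i\mathbb E|\partial_iH|\le I$ under the standard Gaussian measure. For $\theta\in(0,1/2)$, there is a set $J$ with $\mathbb E|H-\mathbb E_JH|\le\theta$ and*
$$|J|\le\exp\big(C_{L,I}\,\theta^{-2}\log(1/\theta)\big).$$

*Proof.* Let $P_t$ be the Ornstein–Uhlenbeck semigroup. We use four standard facts:

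* Ledoux's (1994) inequality, $\|H-P_tH\|_1\le C\sqrt t\,\mathbb E|\nabla H|$;
* commutation, $\partial_iP_t=e^{-t}P_t\partial_i$;
* the smoothing bound $\|\partial_iP_tH\|_\infty\le b:=1+L/\sqrt t$;
* hypercontractivity, $\|P_tF\|_2\le\|F\|_q$ for $q=1+e^{-2t}$.

Put $I_i=\mathbb E|\partial_iH|$ and $J=\{i:I_i>I_0\}$, so that $|J|\le I/I_0$. Note that $2/q=1+\tanh t$. The Gaussian Poincaré inequality in the coordinates outside $J$ gives
$$\|P_{2t}H-\mathbb E_JP_{2t}H\|_2^2\le\sum_{i\notin J}\|\partial_iP_tH\|_q^2\le\sum_{i\notin J}(b^{q-1}I_i)^{2/q}\le b\,I\,I_0^{\tanh t}.$$
Hence $\mathbb E|H-\mathbb E_JH|\le C'I\sqrt t+(bII_0^{\tanh t})^{1/2}$. Take $t$ a small multiple of $\theta^2$, and $\log(1/I_0)$ a large multiple of $\theta^{-2}\log(1/\theta)$. ∎

*Proof of Theorem 3.* Let $\mu$ be the law of $x$. Expectations below are over $\mu$, and constants depend only on $\rho$ and $\sigma/\varepsilon$.

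By Section A, we may clip $M$ to $[-L,L]$ without changing $m$ outside a null set. The restriction of $\nu$ to each label is at least $\rho^2\mu$. We replace each $m_y$ by a Borel function by lowering it to $-L$ on a Borel $\mu$-null set. This preserves the inequality $m_y(x)\le-m_{y'}(x')$ from (4) and the almost-everywhere equality in Lemma 4. It also makes all suprema below universally measurable. Fix $y$ and let $\varphi=m_y$.

**Step 1: few single features can raise the margin.** Put
$$D_i(x)=\sup_{|t|\le\varepsilon}\varphi(x+te_i)-\varphi(x),\qquad n(x)=\#\{i:D_i(x)>0\}.$$
Apply Proposition 6 to the Gaussian representation $x_i=T_i(u_i)$. For almost every rival pair with first label $y$, (4) gives $D_i(x)=0$ whenever $|x_i-x_i'|\le\varepsilon$. Hence $\varepsilon^2n(x)\le\sigma^2|u-u'|^2$, and (7) yields
$$\mathbb E\exp\big(\varepsilon^2n/(8\sigma^2)\big)\le2/\rho^2. \tag{8}$$

**Step 2: the margin is stable on average.** Let $\varphi_r(x)=\sup_{Q(x,r)}\varphi$. Apply Proposition 6 again, now with $u=x$, $\gamma=\mu$ and $\kappa=0$. Under this second coupling, $x_t=(1-t)x+tx'$ has law at most $2\mu$.

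Let $r=2\varepsilon t$ and $s>0$. Then
$$Q(x_t,r)\subset Q(x',2\varepsilon),\qquad Q(x,s)\subset Q(x_t,r+s).$$
For almost every pair with first label $y$, these inclusions give $\varphi_r(x_t)\le\varphi(x)$ and $\varphi_{r+s}(x_t)\ge\varphi_s(x)$. Consequently
$$\rho^2\,\mathbb E(\varphi_s-\varphi)\le2\,\mathbb E(\varphi_{r+s}-\varphi_r).$$
Integrate over $r\in(0,2\varepsilon)$. Since $\int_0^{2\varepsilon}(\varphi_{r+s}-\varphi_r)\,dr\le2Ls$, we obtain
$$\mathbb E(\varphi_s-\varphi)\le\frac{2Ls}{\rho^2\varepsilon}. \tag{9}$$

**Step 3: the margin is close to a function of few features.** Let $\bar\varphi=\frac1s\int_0^s\varphi_r\,dr$. For $\|\xi\|_\infty\le s$, the inequality $\varphi_r(x+\xi)\le\varphi_{r+\|\xi\|_\infty}(x)$ gives
$$\bar\varphi(x+\xi)-\bar\varphi(x)\le\frac{\|\xi\|_\infty}s\big(\varphi_{2s}(x)-\varphi(x)\big).$$
So $\bar\varphi$ is Lipschitz, and (9) gives
$$\mathbb E\|\nabla\bar\varphi\|_1\le\frac{4L}{\rho^2\varepsilon},\qquad\mathbb E|\bar\varphi-\varphi|\le\frac{2Ls}{\rho^2\varepsilon}.$$
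Apply Lemma 7 to $H(u)=\bar\varphi(T_1(u_1),\dots,T_d(u_d))$, with $I=4L\sigma/(\rho^2\varepsilon)$ and $s$ sufficiently small. Take the union of the resulting sets for the two labels. Conditional expectations contract $L^1$, so for any $\theta\in(0,1/2)$ we obtain $J$ with
$$|J|\le\exp\big(C\theta^{-2}\log(1/\theta)\big),\qquad\mathbb E|m_a-\mathbb E_Jm_a|\le C\theta\quad(a=\pm1). \tag{10}$$

**Step 4: joint changes outside $J$ gain little.** Define
$$F_a(x)=\sup\{m_a(x+\xi):\ \xi_J=0,\ \|\xi\|_\infty\le\varepsilon\}.$$
For $z\in\mathbb R^{J^c}$, consider the model $M^z(x,a)=M((x_J,z),a)$. Each cube $Q((x_J,z)+\xi,\varepsilon)$ with $\xi$ as above contains $Q(x_J,\varepsilon)\times\{z\}$. The robust margin of $M^z$ at $(x,a)$ is therefore at least $F_a(x_J,z)$.

Put $\bar\eta_a=\mathbb E_J\eta_a\ge\rho$. Average the resulting upper bound on $R(M^z)\ge R^*$ over $z\sim\mu_{J^c}$. Using independence and $g'\ge\rho$ on $[-L,L]$,
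$$R^*\le\sum_a\mathbb E\big[\bar\eta_a\,g(-F_a)\big]\le\sum_a\mathbb E\big[\bar\eta_a\,g(-m_a)\big]-\rho^2\sum_a\mathbb E(F_a-m_a).$$
On the other hand, $R^*=\sum_a\mathbb E[\eta_ag(-m_a)]$. The function $\bar\eta_a-\eta_a$ is bounded by $1$ and orthogonal to functions of $x_J$, so
$$\mathbb E\big[(\bar\eta_a-\eta_a)g(-m_a)\big]=\mathbb E\big[(\bar\eta_a-\eta_a)\big(g(-m_a)-g(-\mathbb E_Jm_a)\big)\big]\le\mathbb E|m_a-\mathbb E_Jm_a|.$$
With (10), we conclude that
$$\mathbb E(F_y-\varphi)\le C\theta. \tag{11}$$

**Step 5: summing over features.** For $i\notin J$ we have $D_i\le F_y-\varphi\le2L$, and only $n(x)$ of the $D_i(x)$ are nonzero. Split according to whether $n\le n_0$, where $n_0$ is a large multiple of $\log(1/\theta)$. By (8) and (11),
$$\sum_{i\notin J}\mathbb ED_i\le n_0\,\mathbb E(F_y-\varphi)+2L\,\mathbb E[n1_{n>n_0}]\le C\theta\log(1/\theta). \tag{12}$$
Similarly, $\sum_{i\le d}\mathbb ED_i\le2L\,\mathbb En\le C$.

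**Step 6: Shapley values.** Let $x^{(i)}$ be $x$ with coordinate $i$ resampled. For each $S\not\ni i$, independence and Jensen's inequality give
$$\mathbb E|v_x(S\cup\{i\})-v_x(S)|\le\mathbb E|\varphi(x)-\varphi(x^{(i)})|.$$
The same bound therefore holds for $\mathbb E|\mathrm{SH}_i^\varphi|$.

Let $A\subset\mathbb R$ have $\mu_i(A)=p$. The Gaussian isoperimetric inequality, transferred by the $\sigma$-Lipschitz map $T_i$, gives
$$\mu_i(A+[-\varepsilon,\varepsilon])\ge\Phi\big(\Phi^{-1}(p)+\varepsilon/\sigma\big)\ge p+c\,p(1-p),\qquad c=1-e^{-\varepsilon/(2\sigma)}.$$
The last inequality holds because $\log(\Phi/(1-\Phi))$ has slope at least $1/2$.

Apply this to the superlevel sets of $\varphi$ along each line in direction $i$, and integrate over levels and lines. Since two independent points fall on opposite sides of a level with probability $2p(1-p)$,
$$\mathbb E|\mathrm{SH}_i^\varphi|\le\mathbb E|\varphi(x)-\varphi(x^{(i)})|\le\frac2c\,\mathbb ED_i.$$
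Finally, take $\theta$ a small multiple of $\delta/\log(1/\delta)$. Step 5 gives both bounds on the Shapley values, and (10) gives the bound on $|J|$. ∎
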